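# Exact Convergence Thresholds for the Perturbation Series of Singular Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the series that represents the empirical singular projectors of a $d_1\times d_2$ matrix of rank $r$ observed in standard Gaussian noise. The series is known to converge when the least non-zero singular value $\lambda_r$ exceeds twice the norm of the noise. We determine its true range of convergence. Let $d_1\le d_2$ and $r=o(d_1)$. First, the threshold for the left projector is $\lambda_r=(d_1d_2)^{1/4}$, the point at which the signal separates from the noise. Second, the threshold for the right projector is $\lambda_r=\sqrt{d_2}$. Between these values one series converges and the other diverges. Third, for every rank up to $d_1/3$, we give variational formulas for the exact geometric rates of both series. No gaps between the non-zero singular values are needed, and the aspect ratio and condition number may grow polynomially.

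## 1 Introduction

Inference for singular subspaces needs more than a bound on the estimation error. Bias corrections and normal approximations are usually obtained by expanding the empirical projector in powers of the noise. Such expansions go back to analytic perturbation theory (Kato, 1976), and were developed for sample covariance matrices by Koltchinskii and Lounici (2016). For a low-rank signal, Xia (2021) found every term in closed form and used the resulting *representation formula* to construct confidence regions.

The formula is proved when the noise has norm below $\lambda_r/2$. Weaker conditions suffice for some structured or random perturbations; see Zhong (2017) and Wahl (2019). These are sufficient conditions, and they do not locate a threshold. Random matrix theory, on the other hand, describes singular vectors down to the Baik–Ben Arous–Péché (BBP) threshold $(d_1d_2)^{1/4}$, without using the series (Benaych-Georges and Nadakuditi, 2012; Bao, Ding and Wang, 2021). Cai and Zhang (2018) showed that the two singular subspaces of an unbalanced matrix have different error rates.

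Convergence of the series cannot be read off from these results, because it is decided by collisions of eigenvalues at *complex* noise levels. Such collisions have been studied for Gaussian perturbations in the physics literature (Zirnbauer, Verbaarschot and Weidenmüller, 1983; Shapiro and Zarembo, 2017). The closest work is by Li, Cohen and Puzis (2026). For a fixed noise matrix, they characterize the radius of convergence of an SVD projector by the nearest collision and compute it numerically. They stress that this radius and the BBP threshold are different quantities. To our knowledge, its value in high dimensions has not been determined.

We ask for the exact signal strength at which the representation formula stops being valid. The model is
$$
\hat M=M+Z\in\mathbb R^{d_1\times d_2},\qquad M=U\Lambda V^{\mathsf T},\qquad Z_{ab}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).
$$
Here $d_1\le d_2$, the matrices $U=(u_1,\dots,u_r)$ and $V=(v_1,\dots,v_r)$ have orthonormal columns, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r>0$. The top $r$ singular vectors of $\hat M$ form $\hat U$ and $\hat V$. The results are the following.

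1. For $r=o(d_1)$, the series for $\hat U\hat U^{\mathsf T}$ has geometric rate $(1+o_P(1))(d_1d_2)^{1/4}/\lambda_r$. It therefore converges throughout the supercritical phase. When $d_2\gg d_1$, this includes signals far smaller than $\|Z\|$.

2. For $r=o(d_1)$, the series for $\hat V\hat V^{\mathsf T}$ has rate $(1+o_P(1))\sqrt{d_2}/\lambda_r$. For rectangular matrices it thus diverges on a range of signals whose singular values are well separated from the noise.

3. For all $r\le d_1/3$, both rates are given by one-dimensional minimization problems. The left series converges up to the real noise level at which the gap below the $r$-th singular value closes, and no further.

Section 2 recalls the formula and defines its rates. Section 3 determines them, and Section 4 treats low rank. The theorems are proved in Section 5, and the supporting lemmas in the Appendix.

## 2 Representation formula and its rates

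Put
$$
A=\begin{pmatrix}0&M\\M^{\mathsf T}&0\end{pmatrix},\qquad X=\begin{pmatrix}0&Z\\Z^{\mathsf T}&0\end{pmatrix}.
$$
For $s\ge1$ let $\mathfrak P^{-s}$ be the $s$-th power of the pseudo-inverse of $A$, and let $\mathfrak P^{0}$ be the projector onto $\ker A$. Define
$$
\mathcal S_{A,k}(X)=\sum_{s_1+\dots+s_{k+1}=k}(-1)^{1+\#\{j:\,s_j>0\}}\,\mathfrak P^{-s_1}X\mathfrak P^{-s_2}\cdots X\mathfrak P^{-s_{k+1}},
$$
where the $s_j$ are non-negative integers. Theorem 1 of Xia (2021) states that if $\|Z\|<\lambda_r/2$, then
$$
\operatorname{diag}\big(\hat U\hat U^{\mathsf T}-UU^{\mathsf T},\ \hat V\hat V^{\mathsf T}-VV^{\mathsf T}\big)=\sum_{k\ge1}\mathcal S_{A,k}(X).\tag{1}
$$
Applying this to $tZ$ for small real $t$ shows that $\mathcal S_{A,k}(X)=\operatorname{diag}(S_k^U,S_k^V)$ is block diagonal for every $Z$. The objects of this paper are the random rates
$$
\rho_U=\limsup_{k\to\infty}\|S_k^U\|^{1/k},\qquad \rho_V=\limsup_{k\to\infty}\|S_k^V\|^{1/k}.
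$$

For $t\in\mathbb C$ let $Y(t)=M+tZ$ and $\Sigma(t)=Y(t)Y(t)^{\mathsf T}$. Transposes never involve conjugation. On the discs of radii $1/\rho_U$ and $1/\rho_V$, respectively, set
$$
P(t)=UU^{\mathsf T}+\sum_{k\ge1}t^kS_k^U,\qquad Q(t)=VV^{\mathsf T}+\sum_{k\ge1}t^kS_k^V.
$$
By the identity theorem, $P$ and $Q$ are idempotents of rank $r$ that commute with $\Sigma$ and $Y^{\mathsf T}Y$, respectively. We call the eigenvalues of $\Sigma(t)$ on the range of $P(t)$ *signal eigenvalues*, and those on its kernel *noise eigenvalues*. On any smaller disc about $0$ where no signal eigenvalue vanishes, $Q$ is holomorphic and
$$
Q=Y^{\mathsf T}\Sigma^\sharp Y,\qquad \Sigma^\sharp:=(\Sigma P+I-P)^{-1}P,\tag{2}
$$
because this identity holds for small real $t$.

**Lemma 1.** *Almost surely, the following hold.*

*(a) For $|t|<1/\rho_U$, no signal eigenvalue equals a noise eigenvalue. For real such $t$, the signal eigenvalues are the $r$ largest.*

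*(b) If $d_2>d_1$, then $\rho_V\ge\rho_U$, and no signal eigenvalue vanishes for $|t|<1/\rho_V$.*

Thus, if $\rho_U<1$, the left block of (1) converges absolutely to the correct limit. If $\rho_U>1$, its terms are unbounded. The same holds for the right block, by (2) when $d_2>d_1$ and by transposition when $d_2=d_1$.

## 3 Exact rates of the series

Throughout, $K\ge1$ is a fixed constant and
$$
3r\le d_1\le d_2\le d_1^K,\qquad \lambda_1\le d_1^K\lambda_r.\tag{3}
$$
Limits are taken as $d_1\to\infty$, uniformly under (3). An event holds *with overwhelming probability* (w.o.p.) if, for every fixed $D$, it fails with probability at most $d_1^{-D}$ once $d_1$ is large.

Set $\lambda_i=0$ for $i>r$. For $w\in\mathbb C$ and $j=1,2$, define
$$
g_j(w)=\sum_{i=1}^{d_j}\frac1{w-\lambda_i^2},\qquad a_j(w)=\sum_{i=1}^{d_j}\frac{|w|}{|w-\lambda_i^2|^2},\qquad c(w)=\sum_{i=1}^r\frac{\lambda_i^2}{|w-\lambda_i^2|^2},
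$$
and $F=c+\sqrt{a_1a_2}$. The deterministic counterparts of $\rho_U,\rho_V$ are the positive numbers given by
$$
\kappa_U^2=\min_{0<x<\lambda_r^2}F(x),\qquad \kappa_V^2=\min_{0<x<\lambda_r^2}\max\{F(x),g_2(x)\}.\tag{4}
$$

**Theorem 1** (Bounds on all terms). *Fix $\varepsilon>0$. With overwhelming probability, for all $k\ge1$ simultaneously,*
$$
\|S_k^U\|\le d_1^{\varepsilon}\big[(1+\varepsilon)\kappa_U\big]^k,\qquad \|S_k^V\|\le d_1^{\varepsilon}\,\frac{\lambda_1^2}{\lambda_r^2}\big[(1+\varepsilon)\kappa_V\big]^k.
$$

In particular, if $\kappa_U$ stays below a constant less than $1$, then $O(\log d_1)$ terms give $\hat U\hat U^{\mathsf T}$ to any prescribed polynomial accuracy. The same is true of $\kappa_V$ and $\hat V\hat V^{\mathsf T}$. Neither rate can be improved.

**Theorem 2** (Exact rates). *$\rho_U/\kappa_U\to1$ and $\rho_V/\kappa_V\to1$ in probability.*

**Remark 1.** For real $t$, the inequality $t^2F(x)<1$ is a form of the known criterion for a spectral gap in the information-plus-noise model (Dozier and Silverstein, 2007; Loubaton and Vallet, 2011). So $1/\kappa_U$ is the real noise level at which the gap closes; Lemmas 4 and 6 below prove what we need of this. Theorem 2 shows that, to first order, the left projector has no earlier singularity in any complex direction, and that it has one at this distance.

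**Remark 2.** By (2), $Q$ is meromorphic for $|t|<1/\rho_U$. Its additional singularities are poles, at which a signal eigenvalue passes through zero. They account for the term $g_2$ in (4). If $x_*$ minimizes $F$, then $\kappa_V>\kappa_U$ exactly when $g_2(x_*)>F(x_*)$. The truncated SVD $P(t)Y(t)$ has no such poles. Between the two thresholds, the span of $\hat V$ is therefore still the row space of a convergent series.

## 4 Thresholds for low-rank signals

**Lemma 2.** *We have $\frac12\sqrt{d_1d_2}\le\lambda_r^2\kappa_U^2\le4\sqrt{d_1d_2}$ and $\frac13d_2\le\lambda_r^2\kappa_V^2\le4d_2$. Moreover,*
$$
\kappa_U=\frac{(d_1d_2)^{1/4}}{\lambda_r}\Big(1+O\big((r/d_1)^{1/3}\big)\Big),\qquad \kappa_V=\frac{\sqrt{d_2}}{\lambda_r}\Big(1+O\big((r/d_1)^{1/3}\big)\Big).
$$

Theorem 2 and Lemmas 1 and 2 give the following at once.

**Theorem 3** (Two thresholds). *Suppose that $r=o(d_1)$, and fix $\varepsilon\in(0,1)$. The following hold with probability tending to one.*

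*(a) $\hat U\hat U^{\mathsf T}-UU^{\mathsf T}=\sum_kS_k^U$ if $\lambda_r\ge(1+\varepsilon)(d_1d_2)^{1/4}$. The terms are unbounded if $\lambda_r\le(1-\varepsilon)(d_1d_2)^{1/4}$.*

*(b) $\hat V\hat V^{\mathsf T}-VV^{\mathsf T}=\sum_kS_k^V$ if $\lambda_r\ge(1+\varepsilon)\sqrt{d_2}$. The terms are unbounded if $\lambda_r\le(1-\varepsilon)\sqrt{d_2}$.*

The sharp condition for (1) is thus $\lambda_r>\sqrt{d_2}$, in place of $\lambda_r>2\|Z\|\approx2(\sqrt{d_1}+\sqrt{d_2})$. For the left block alone, the improvement is by an unbounded factor as $d_2/d_1\to\infty$.

**Remark 3.** The value $\sqrt{d_2}$ is visible in the bias corrections $B_k$ of Xia (2021). When $d_1<d_2$, they converge precisely for $\lambda_r^2>d_2-r$. The bias is not a reliable guide, however. Its left part converges already for $\lambda_r^2>d_1-r$, and when $d_1=d_2$ one has $B_k=B_1$ for every $k$ and every signal strength.

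**Remark 4.** The proofs use Gaussianity. They do not describe the critical windows, and they give no rate for the convergence in Theorem 2.

## 5 Proofs

Write $d=d_1$. Constants $C$ may depend on $K$ and on parameters that have been fixed. Multiplying $M$ by $s>0$ divides $S_k^U,S_k^V$ by $s^k$ and $\kappa_U,\kappa_V$ by $s$. We may therefore normalize either $\kappa_U$ or $\kappa_V$ to be $1$. By Lemma 2 and (3), we then have $\lambda_1\le d^C$.

We use three standard facts about an $n\times k$ standard Gaussian matrix with $n\ge k$ (Davidson and Szarek, 2001). Its norm has mean at most $\sqrt n+\sqrt k$. Its least singular value has mean at least $\sqrt n-\sqrt k$. A $1$-Lipschitz function of it deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$. In particular, $\|Z\|\le3\sqrt{d_2}$ w.o.p.

### 5.1 Preliminaries and proof of Lemma 2

The definitions give
$$
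g_j=\frac{\bar w}{|w|}a_j-c,\qquad a_j\ge\frac{d_j-r}{|w|},\qquad 1\le\frac{a_2}{a_1}\le\frac{2d_2}{d_1},\qquad |g_1|\le F.\tag{5}
$$
For $0<|w|<\lambda_r^2$, the triangle inequality gives
$$
c(w)\le c(|w|),\qquad F(w)\le F(|w|),\qquad |g_2(w)|\ge g_2(|w|).\tag{6}
$$
On $(0,\lambda_r^2)$, the function $g_2$ is strictly decreasing and $(xg_2)'=-c$. The functions $c$ and $xa_j$ are power series with non-negative coefficients. Hence $c$ and $xF$ are increasing, and $F$ is convex as a function of $\log x$. Also $F\to\infty$ at both endpoints, so the minima in (4) are attained.

*Proof of Lemma 2.* At $x=\lambda_r^2/2$ we have $c\le4r/\lambda_r^2$, $a_j\le2d_j/\lambda_r^2$ and $g_2\le a_2$. This gives the upper bounds with constant $4$. By (5), on the whole interval,
$$
F(x)\ge\frac{\sqrt{(d_1-r)(d_2-r)}}x,\qquad 2\max\{F(x),g_2(x)\}\ge a_2(x)\ge\frac{d_2-r}x.\tag{7}
$$
This gives the lower bounds with constants $\frac12$ and $\frac13$.

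Next take $\delta=(r/d_1)^{1/3}$ and $x=(1-\delta)\lambda_r^2$. Then $c\le\delta d_1/\lambda_r^2$, $a_j\le d_j/x+c$ and $g_2\le d_2/x$, which gives both sharp upper bounds. The sharp lower bound for $\kappa_U$ follows from (7). At a minimizer for $\kappa_V$, Cauchy–Schwarz gives
$$
\sum_{i\le r}\frac1{\lambda_i^2-x}\le\frac{\sqrt{rc(x)}}{\lambda_r}\le\frac{2\sqrt{rd_2}}{\lambda_r^2}.
$$
Hence $\lambda_r^2\kappa_V^2\ge\lambda_r^2g_2(x)\ge d_2-r-2\sqrt{rd_2}$. ∎

The spectral parameter of $\Sigma(t)$ will be written as
$$
\zeta_t(w)=w\big(1+t^2g_1(w)\big)\big(1+t^2g_2(w)\big).
$$
We also need $\psi(w)=w(1+g_1)(1-g_2)=w(1-g_1g_2)-(d_2-d_1)$. For two points $w,w'$ that are not poles, put
$$
b_j=\sum_{i\le d_j}\frac1{(w-\lambda_i^2)(w'-\lambda_i^2)},\qquad \tilde c=\sum_{i\le r}\frac{\lambda_i^2}{(w-\lambda_i^2)(w'-\lambda_i^2)},\qquad \xi_\pm=\tilde c\pm\sqrt{ww'b_1b_2}.
$$
Substituting $g_j(w)=w'b_j-\tilde c$ and $g_j(w')=wb_j-\tilde c$ yields
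$$
\frac{\zeta_t(w)-\zeta_t(w')}{w-w'}=(1-t^2\xi_+)(1-t^2\xi_-),\qquad \frac{\psi(w)-\psi(w')}{w-w'}=1-\xi_+\xi_-.\tag{8}
$$
By Cauchy–Schwarz,
$$
|\xi_\pm|\le\sqrt{F(w)F(w')}.\tag{9}
$$
This is a rectangular version of the injectivity argument of Biane (1997).

### 5.2 Proof of Theorem 1

The main probabilistic input is a resolvent estimate at complex noise levels. Its hypothesis involves $|t|$ but not the phase of $t$. Related descriptions of non-Hermitian spectra appear in Bordenave and Capitaine (2016) and Hall and Ho (2020).

**Lemma 3.** *For every $\theta\in(0,1/10)$ there is $\theta'>0$, depending only on $\theta$ and $K$, with the following property. Let $\gamma=d^{-\theta'}$. Call a pair $(t,w)$ of non-zero complex numbers admissible if*
$$
f:=|t|^2F(w)\le1-\gamma\qquad\text{and}\qquad\min_{i\le r}|w-\lambda_i^2|\ge\gamma|w|.
$$
*For each admissible pair, w.o.p. the matrix $R=(\zeta_t(w)-\Sigma(t))^{-1}$ exists and*
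$$
\|R\|\le\frac{d^\theta}{|w|},\tag{10}
$$
$$
\frac1{2(1-f)}-2\le|t|^2\|RY\|_{\rm F}^2\le\frac1{1-f},\tag{11}
$$
$$
\Big|u_r^{\mathsf T}RYv_r-\frac{\lambda_r}{w-\lambda_r^2}\Big|\le\frac{d^\theta|t|}{|w|}\sqrt{\frac{d_2}{d_1}}.\tag{12}
$$
*The probability bound is uniform over admissible pairs.*

We apply this lemma simultaneously over deterministic sets of admissible pairs with $|t|\le2$ and $1\le|w|\le d^C$, when $\lambda_1\le d^C$. To do so, note that the points $(t,\zeta_t(w))$ form a polynomially bounded set. Choose within it a net of polynomial size and sufficiently small polynomial mesh, and take a union bound. By (10) and the Neumann series, $R$ then exists on the whole set. Moreover, $R$ and $RY$ are within any prescribed negative power of $d$ of their values at a net point.

**Lemma 4.** *Fix $\delta\in(0,1)$ and $\theta\in(0,1/10)$. Suppose that $\lambda_1\le d^C$, $1\le x\le(1-\delta)\lambda_r^2$, $0<\tau\le2$ and $\tau^2F(x)\le1-\delta$. Let $\Gamma_t$ be the image of the circle $|w|=x$ under $\zeta_t$. Then w.o.p. $\rho_U\le1/\tau$, and for all $|t|<\tau$,*
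$$
\sup_{z\in\Gamma_t}\|(z-\Sigma(t))^{-1}\|\le\frac{2d^\theta}x,\qquad\|P(t)\|\le9d^\theta.
$$
*Moreover, $\Gamma_t$ has winding number $1$ about each noise eigenvalue and $0$ about each signal eigenvalue.*

*Proof.* By (6), all pairs with $0<|t|\le\tau$ and $|w|=x$ are admissible. This gives the resolvent bound, which is immediate at $t=0$. The matrix
$$
I-\frac1{2\pi i}\oint_{|w|=x}\big(\zeta_t(w)-\Sigma(t)\big)^{-1}\zeta_t'(w)\,dw
$$
is holomorphic for $|t|<\tau$ and equals $P(t)$ near $0$. It therefore equals $P(t)$ throughout. By (8) and (9), $|\zeta_t'|\le4$ on the circle, which bounds $\|P(t)\|$. Applying the integral to an eigenvector in the range or the kernel of $P(t)$ gives the winding numbers. ∎

**The left series.** Normalize $\kappa_U=1$, and let $x_*$ minimize $F$. For a small fixed $\delta$, take $x=(1-\delta)x_*$ and $\tau=1-\delta$. Since $xF(x)$ is increasing, $\tau^2F(x)\le1-\delta$. By (7) and Lemma 2, $x\asymp\lambda_r^2\asymp\sqrt{d_1d_2}$. Lemma 4 and Cauchy's estimate give
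$$
\|S_k^U\|\le9d^\theta(1-\delta)^{-k},
$$
which proves the first claim.

Any segment from a signal eigenvalue $\mu$ to a noise eigenvalue $\mu'$ meets $\Gamma_t$. Hence we also have, w.o.p.,
$$
|\mu-\mu'|\ge C^{-1}d^{-\theta}\lambda_r^2\qquad\text{for all }|t|<1-\delta.\tag{13}
$$

**The right series.** We must keep the signal eigenvalues away from zero. The next deterministic lemma shows that a condition at one real point controls every phase of $t$.

**Lemma 5.** *Suppose that $F(x_0)\le1$ and $g_2(x_0)\le1$ for some $x_0\in(0,\lambda_r^2)$. For every $0<|t|<1$ there is $w\neq0$ such that*
$$
t^2g_2(w)=-1,\qquad\min_{i\le r}|w-\lambda_i^2|\ge(1-|t|)|w|,
$$
*and either $|w|\le x_0$ or $F(w)\le1$.*

Such a point satisfies $\zeta_t(w)=0$ and $|w|\le d_2/(1-|t|)$.

Normalize $\kappa_V=1$, and let $x_0$ be a minimizer in its definition. Apply Lemma 4 with $x=(1-\delta)x_0$ and $\tau=1-\delta$. Now $x\asymp\lambda_r^2\asymp d_2$. For $0<|t|<\tau$, take $w$ from Lemma 5.

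*Case 1: $|w|\ge x$.* Then $F(w)\le1/(1-\delta)$, by Lemma 5, (6) and the monotonicity of $xF$. The pair $(t,w)$ is admissible. So w.o.p. $\|\Sigma(t)^{-1}\|\le2d^\theta/x$ for all such $t$.

*Case 2: $\operatorname{dist}(0,\Gamma_t)\le x/(4d^\theta)$.* Lemma 4 and the Neumann series give $\|\Sigma(t)^{-1}\|\le4d^\theta/x$.

*Case 3: neither of the above.* On the circle of radius $x$, the factor $1+t^2g_1$ has positive real part by (5). The remaining factor of $\zeta_t$ is holomorphic inside the circle and vanishes at $w$. So $\Gamma_t$ has winding number $\nu\ge1$ about $0$. By Lemma 4, $0$ is not a signal eigenvalue, and the residue theorem gives
$$
\nu\,\Sigma^\sharp=-\frac1{2\pi i}\oint_{\Gamma_t}z^{-1}(z-\Sigma)^{-1}P\,dz.
$$

In every case $\|\Sigma^\sharp\|\le Cd^{3\theta}/x$. Since $\|Y\|^2\le C(\lambda_1/\lambda_r)^2d_2$, formula (2) shows that $Q$ is holomorphic for $|t|<1-\delta$, with norm at most $Cd^{3\theta}(\lambda_1/\lambda_r)^2$. Cauchy's estimate completes the proof. ∎

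### 5.3 Proof of Theorem 2

Theorem 1 gives the upper bounds. For the lower bounds, we show that convergence on a larger disc would carry the preceding estimates slightly past the critical circle, where they fail. Let $\sigma_j(t)$ be the $j$-th singular value of $Y(t)$.

**Lemma 6.** *Suppose that $\kappa_U=1$, and fix $\delta\in(0,1)$. There is a deterministic $t_0\in[0,1+\delta]$ such that w.o.p.*
$$
\sigma_r(t_0)^2-\sigma_{r+1}(t_0)^2\le Cd^{-1/20}\lambda_r^2.
$$

**Lemma 7.** *Suppose that $\lambda_1\le d^C$ and $\frac12\le|t|\le2$. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\Sigma(t)$. Then*
$$
\mathbb E\log^+\max_{i\ne j}|\mu_i-\mu_j|^{-1}+\mathbb E\log^+\|\Sigma(t)^{-1}Y(t)\|_{\rm F}\le C'\log d.
$$

**Lemma 8.** *Let $0<\varepsilon<1/2$ and $0<\delta<\varepsilon/4$. Let $u$ be subharmonic on $\mathcal A=\{t:\,||t|-1|<\varepsilon\}$. Suppose that $\int_{\mathcal A}u^+\le L\log d$, and that $u\le\delta\log d$ on $|t|=1-\delta$. Then*
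$$
u(t)\le C_\varepsilon(1+L)\,\delta\log d\qquad\text{whenever }||t|-1|\le\delta.
$$

*Proof.* The sub-mean value inequality gives $u\le C_\varepsilon L\log d$ on $|t|=1+\varepsilon/2$. The maximum of $u$ on a circle is convex in the logarithm of the radius. Interpolate between the two circles. ∎

Fix $\varepsilon\in(0,1/2)$ and a probability tolerance $\alpha>0$.

**The left series.** Normalize $\kappa_U=1$. On the event $\{\rho_U<1/(1+\varepsilon)\}$, define for $|t|<1+\varepsilon$
$$
u(t)=\log\max\Big\{\frac{\lambda_r^2}{|\mu-\mu'|}:\ \mu\text{ signal},\ \mu'\text{ noise}\Big\}.
$$
The characteristic polynomials of the two groups have holomorphic coefficients. By Lemma 1(a), so does the monic polynomial whose roots are the numbers $1/(\mu-\mu')$. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Vesentini, 1968). Applied to the companion matrix, this shows that $u$ is subharmonic.

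By Lemma 7 and Markov's inequality, $\int_{\mathcal A}u^+\le L\log d$ outside an event of probability $\alpha$. Here $L$ depends only on $K$ and $\alpha$. Choose $\delta<\min\{\varepsilon/4,1/40\}$ with $C_\varepsilon(1+L)\delta\le1/40$. By (13) with $\theta<\delta$, w.o.p. $u\le\delta\log d$ for $|t|\le1-\delta$. Lemma 8 then gives
$$
u(t)\le\tfrac1{40}\log d\qquad\text{for }|t|\le1+\delta.
$$
However, Lemmas 1(a) and 6 give $u(t_0)\ge\frac1{20}\log d-C$ w.o.p. Thus $\mathbb P(\rho_U<1/(1+\varepsilon))\le\alpha+o(1)$, and $\alpha$ is arbitrary.

**The right series.** If $d_1=d_2$, then $\kappa_V=\kappa_U$ by (5), and we apply the result just proved to the transpose. So let $d_2>d_1$, and normalize $\kappa_V=1$. If $\kappa_U\ge1-\varepsilon$, then Lemma 1(b) gives $\rho_V\ge\rho_U\ge(1-\varepsilon)^2$ with probability tending to one. It remains to treat $\kappa_U<1-\varepsilon$.

*Step 1: the minimizers.* Let $x_*$ and $x_0$ be minimizers for $\kappa_U$ and $\kappa_V$. Since $F(x_*)<1$, we have $g_2(x_*)\ge1$, and so $x_0\ge x_*$. If $F(x_0)<1$, a small move to the right would lower $\max\{F,g_2\}$. Hence $F(x_0)=1$ and $x_0>x_*$. If $g_2(x_0)<1$, a small move to the left would lower the maximum, by convexity. Therefore
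$$
F(x_0)=g_2(x_0)=1.
$$
Put $x=(1-\varepsilon)x_*$. The monotonicity of $xF$ and $xg_2$, and the convexity of $F$, give
$$
F(x)\le1-\varepsilon,\qquad g_2(x)\ge\frac1{1-\varepsilon},\qquad F\le1\ \text{ on }[x,x_0].\tag{14}
$$

*Step 2: a subharmonic function.* Apply Lemma 4 with this $x$ and $\tau=1+\varepsilon/4$. Let $\mathcal A=\{||t|-1|<\varepsilon/4\}$. For $t\in\mathcal A$, (6) and (14) show that $w(1+t^2g_2(w))$ has no zero in $|w|\le x$. Thus $\Gamma_t$ has winding number $0$ about $0$, and $0$ is not a noise eigenvalue.

On the event $\{\rho_V<1/\tau\}$, it is not a signal eigenvalue either, by Lemma 1(b). Then $H=\Sigma^{-1}Y$ is holomorphic on $\mathcal A$, and
$$
u=\log\max\big\{\|H\|_{\rm F},\ \lambda_r|u_r^{\mathsf T}Hv_r|\big\}
$$
is subharmonic there. As before, $\int_{\mathcal A}u^+\le L\log d$ outside an event of probability $\alpha$.

*Step 3: an upper bound.* Take $\theta=1/20$ in Lemma 3, with its $\theta'$ and $\gamma$. Fix $\delta<\varepsilon/16$ such that $C_{\varepsilon/4}(1+L)\delta\le\theta'/8$.

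For $|t|=1-\delta$, take $w$ from Lemma 5. Step 2 shows that $|w|>x$. Hence $F(w)\le1$ by (6) and (14), and $(t,w)$ is admissible. By (5), $(d_2-r)/|w|\le|g_2(w)|+c(w)\le3$, so $|w|\ge d_2/C$.

Here $H=-RY$ and $\lambda_r^2\le4d_2$. So (11) and (12) give $u\le C_\delta$ on $|t|=1-\delta$, w.o.p. By Lemma 8,
$$
u(t)\le\tfrac18\theta'\log d\qquad\text{whenever }||t|-1|\le\delta.\tag{15}
$$

*Step 4: a lower bound.* Take $w=(1-\gamma)x_0$ and $t=i\,g_2(w)^{-1/2}$, so that $\zeta_t(w)=0$. Since $(xg_2)'=-c\in[-1,0]$ on $(0,x_0]$, we have $x_0\le wg_2(w)\le(1+\gamma)x_0$. Therefore
$$
1-2\gamma\le|t|^2\le1-\gamma.
$$
By (14), the pair $(t,w)$ is admissible for large $d$.

If $\lambda_r^2-x_0\le\sqrt\gamma\,x_0$, then (12) gives $\lambda_r|u_r^{\mathsf T}Hv_r|\ge1/(2\sqrt\gamma)-1$ w.o.p.

Otherwise $\lambda_i^2-w\le(1+\sqrt\gamma)(\lambda_i^2-x_0)$ for all $i\le r$. Comparing the sums term by term gives
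$$
F(w)\ge\frac{1-\gamma}{(1+\sqrt\gamma)^2}F(x_0)\ge1-2\sqrt\gamma.
$$
Then (11) gives $\|H\|_{\rm F}^2\ge1/(8\sqrt\gamma)-2$ w.o.p.

In both cases $u(t)\ge\frac14\theta'\log d-C$, contradicting (15). Hence $\mathbb P(\rho_V<1/(1+\varepsilon/4))\le\alpha+o(1)$. Since $\alpha$ and $\varepsilon$ are arbitrary, the theorem follows. ∎

## References

Bao, Z., Ding, X. and Wang, K. (2021). Singular vector and singular subspace distribution for the matrix denoising model. *Ann. Statist.* 49.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46.

Bordenave, C. and Capitaine, M. (2016). Outlier eigenvalues for deformed i.i.d. random matrices. *Comm. Pure Appl. Math.* 69.

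Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Dozier, R. B. and Silverstein, J. W. (2007). Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices. *J. Multivariate Anal.* 98.

Hall, B. C. and Ho, C.-W. (2020). The Brown measure of the sum of a self-adjoint element and an imaginary multiple of a semicircular element. arXiv:2006.07168.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer.

Koltchinskii, V. and Lounici, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Ann. Inst. H. Poincaré Probab. Statist.* 52.

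Li, X., Cohen, J. and Puzis, R. (2026). Compact and infinite-order error analysis for null-space SVD estimation. arXiv:2608.30374.

Loubaton, P. and Vallet, P. (2011). Almost sure localization of the eigenvalues in a Gaussian information plus noise model. Application to the spiked models. *Electron. J. Probab.* 16.

Shapiro, B. and Zarembo, K. (2017). Level crossing in random matrices: I. Random perturbation of a fixed matrix. *J. Phys. A* 50.

Vesentini, E. (1968). On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.* (4) 1.

von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24.

Wahl, M. (2019). On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.

Xia, D. (2021). Normal approximation and confidence region of singular subspaces. *Electron. J. Stat.* 15. arXiv:1901.00304.

Zhong, Y. (2017). Eigenvector under random perturbation: a nonasymptotic Rayleigh–Schrödinger theory. arXiv:1702.00139.

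Zirnbauer, M. R., Verbaarschot, J. J. M. and Weidenmüller, H. A. (1983). Destruction of order in nuclear spectra by a residual GOE interaction. *Nucl. Phys. A* 411.

## Appendix: Supporting lemmas

Matrices of order $d_1+d_2$ are split into blocks $H_{jk}$, with coordinate projectors $\Pi_1,\Pi_2$. Write $X=\sum_{a,b}Z_{ab}E_{ab}$. Then
$$
\eta(H):=\sum_{a,b}E_{ab}HE_{ab}=\underbrace{(\operatorname{tr}H_{22})\Pi_1+(\operatorname{tr}H_{11})\Pi_2}_{\eta_0(H)}+\underbrace{\begin{pmatrix}0&H_{21}^{\mathsf T}\\H_{12}^{\mathsf T}&0\end{pmatrix}}_{\eta_1(H)}.
$$
With $\|\cdot\|_p$ denoting the Schatten norms,
$$
\|\eta_1(H)\|\le\|H\|,\qquad\|\eta(H)\|\le2\|H\|_1,\qquad\sum_{a,b}|\operatorname{tr}(HE_{ab})|^2\le2\|H\|_{\rm F}^2.\tag{16}
$$
Let $N(H)$ be the $2\times2$ matrix with entries $\|H_{jk}\|_{\rm F}^2$, and let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $\Omega=\omega_1\Pi_1+\omega_2\Pi_2$ and $w=\omega_1\omega_2$,
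$$
(\Omega-A)^{-1}=\begin{pmatrix}\omega_2(w-MM^{\mathsf T})^{-1}&(w-MM^{\mathsf T})^{-1}M\\M^{\mathsf T}(w-MM^{\mathsf T})^{-1}&\omega_1(w-M^{\mathsf T}M)^{-1}\end{pmatrix},\tag{17}
$$
$$
N\big((\Omega-A)^{-1}\big)=\begin{pmatrix}|\omega_2/\omega_1|\,a_1(w)&c(w)\\c(w)&|\omega_1/\omega_2|\,a_2(w)\end{pmatrix}.\tag{18}
$$
Formula (17) also holds with a complex matrix in place of $M$.

### A.1 Proof of Lemma 1

Let $\mathcal B\subset\mathbb C^{d_1\times d_2}$ be any algebraic set of codimension at least two. Almost surely, $Y(t)\notin\mathcal B$ for all $t\ne0$. Indeed, the set $\{(B-M)/t:B\in\mathcal B,\ t\ne0\}$ lies in a proper algebraic subset, whose real points have Lebesgue measure zero.

Take for $\mathcal B$ the set of $B$ such that $BB^{\mathsf T}$ has an eigenspace of dimension at least two. Equivalently, $I,BB^{\mathsf T},\dots,(BB^{\mathsf T})^{d-1}$ are linearly dependent, so $\mathcal B$ is an algebraic cone. Consider the plane of matrices with $B_{jj}=\alpha j$ for $j\le d$, $B_{j,j+1}=\beta j$ for $j<d$, and all other entries zero.

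If $\alpha\beta\neq0$, then $BB^{\mathsf T}$ is tridiagonal with non-zero off-diagonal entries. If exactly one of $\alpha,\beta$ vanishes, it is diagonal with distinct entries. In both cases its eigenspaces are one-dimensional. Thus $\mathcal B$ meets this plane only at $0$, and has codimension at least two.

(a) A common signal and noise eigenvalue would have eigenvectors in both the range and the kernel of $P(t)$. This has just been excluded for $t\neq0$, and the groups are distinct at $t=0$. The ordering for real $t$ follows by continuity.

(b) Matrices of rank less than $d_1$ have codimension $d_2-d_1+1\ge2$. So almost surely $Y^{\mathsf T}Y$ has rank $d_1$ for all $t\ne0$. Let $p(z,t)$ be the characteristic polynomial of $Y^{\mathsf T}Y$ on the range of $Q(t)$, and let $\chi(z,t)=\det(z-\Sigma(t))$.

By the identity theorem, throughout $|t|<1/\rho_V$ the polynomial $p$ divides $\chi$, and $Y^{\mathsf T}Y(I-Q)$ has rank at most $d_1-r$. Hence $Y^{\mathsf T}YQ$ has rank $r$, and $p(0,t)\ne0$.

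A common root of $p$ and $\chi/p$ would be a non-zero eigenvalue of $Y^{\mathsf T}Y$ with two independent eigenvectors. Their images under $Y$ would be independent eigenvectors of $\Sigma$, which is excluded. The Riesz projector of $\Sigma(t)$ for the roots of $p$ is therefore holomorphic on this disc, and it extends $P$. Both claims follow. ∎

### A.2 Proof of Lemma 3

We use the method of stochastic characteristics; see von Soosten and Warzel (2019) for the Hermitian case. Here the resolvent is not normal, so we also follow its Schatten norms.

Replacing $(M,t,w)$ by $(M/|t|,\,t/|t|,\,w/|t|^2)$, we may assume $|t|=1$. Choose $\omega_1\omega_2=w$ with $|\omega_2/\omega_1|=\sqrt{a_2/a_1}$. Put $G_0=(\Omega-A)^{-1}$ and $q=|\omega_2/w|$. By (5), (17) and admissibility,
$$
\|G_0\|\le\frac{3q}\gamma,\qquad q^2=\frac{\sqrt{a_1a_2}}{|w|a_1}\le\min\Big\{\frac2d,\ \frac{\sqrt{2d_2/d_1}}{|w|}\Big\}.\tag{19}
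$$

Let $X_s=\sum B_{ab}(s)E_{ab}$, where the $B_{ab}$ are independent Brownian motions with $B_{ab}(1)=Z_{ab}$. Define
$$
G_s=\big(\Omega+st^2\eta_0(G_0)-A-tX_s\big)^{-1}.
$$
As long as this inverse exists, Itô's formula gives
$$
dG=tG\,(dX_s)\,G+t^2G\mathcal RG\,ds,\qquad\mathcal R=\eta_0(G_s-G_0)+\eta_1(G_s).
$$
Put $\delta_s=\|\eta_0(G_s-G_0)\|$, so that $\|\mathcal R\|\le\delta_s+\|G\|$.

By (18), $N(G_0)=\sqrt{a_1a_2}\,I+cJ$. Let $\bar N_s$ solve $\bar N'=\bar NJ\bar N$ with this initial value. With $y=\sqrt{a_1a_2}-c\in[-f,f]$, its eigenvalues on the $+1$ and $-1$ eigenspaces of $J$ are
$$
\frac f{1-sf}\qquad\text{and}\qquad\frac y{1+sy}.\tag{20}
$$
Thus $L_s:=1+\|\bar N_s\|$ satisfies $L_s\le1/\gamma$ and $\int_0^1L_s\,ds\le\log(e/\gamma)$.

Set $\beta=\theta/3$. Stop the process at time $1$, or at the first failure of
$$
\delta_s<d^{2\beta}q,\qquad\|N(G_s)-\bar N_s\|<1,\qquad\|G_s\|<d^\beta q.\tag{21}
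$$
Up to this time, $\|G_s\|_{\rm F}^2\le2L_s$.

Write $a\lesssim b$ for $a\le C\gamma^{-C}(\log d)\,b$, where $C$ depends only on $\theta$ and $K$. We choose $\theta'$ so small that each such factor below is $o(d^{\beta/2})$. A continuous martingale that starts at zero and has quadratic variation at most $v^2$ stays below $v\log d$ in modulus, w.o.p. We use this fact and (16) to improve each inequality in (21).

*Traces.* The martingale part of $\operatorname{tr}G_{jj}$ has quadratic variation rate at most $2\|G\|^2\|G\|_{\rm F}^2$. Its drift has modulus at most $2L_s(\delta_s+\|G\|)$. Gronwall's inequality gives $\delta_s\lesssim d^\beta q$.

*Frobenius norms.* The second-order term in Itô's formula for $N_{jk}=\operatorname{tr}(\Pi_jG\Pi_kG^*)$ is
$$
\operatorname{tr}\big(G^*\Pi_jG\,\eta(G\Pi_kG^*)\big)=(NJN)_{jk}+O\big(\|G\|^2\|G\|_{\rm F}^2\big).
$$
The remaining drift is at most $2\|\mathcal R\|\|G\|\|G\|_{\rm F}^2$ in modulus. The quadratic variation rate is at most $8\|G\|^4\|G\|_{\rm F}^2$. Also $\|NJN-\bar NJ\bar N\|\le2L_s\|N-\bar N\|$. Gronwall's inequality gives
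$$
\|N(G_s)-\bar N_s\|\lesssim d^{3\beta}q^2\le2d^{3\beta-1}.
$$

*Operator norm.* Fix an integer $p\ge2K/\beta$, and put $m_s=\operatorname{tr}(GG^*)^p$. Up to a factor of modulus one, each second-order term in $dm_s$ has the form $\operatorname{tr}(\eta(H_1)H_2)\,ds$. Here $H_1$ and $H_2$ are words in $G,G^*$ of lengths $\ell$ and $2p+2-\ell$, with $2\le\ell\le2p$. By (16) and Hölder's inequality,
$$
|\operatorname{tr}(\eta(H_1)H_2)|\le2\|G\|_\ell^\ell\,\|G\|_{2p+2-\ell}^{2p+2-\ell}\le2\|G\|_{\rm F}^2\,m_s.
$$
The remaining drift is at most $2p\|\mathcal R\|\|G\|m_s$, and the quadratic variation rate is at most $8p^2\|G\|^2m_s^2$. Hence, w.o.p.,
$$
\log m_s\le\log m_0+C_p\int_0^1L_v\,dv+1.
$$
With (19), this yields $\|G_s\|\le m_s^{1/(2p)}\lesssim(2d_2)^{1/(2p)}q\lesssim d^{\beta/4}q$.

All three inequalities are strictly improved, so w.o.p. the process reaches time $1$. Up to that time, the entry $u_r^{\mathsf T}G_{12}v_r$ has quadratic variation rate at most $2\|G\|^4$ and drift at most $\|\mathcal R\|\|G\|^2$. Its total change is therefore $\lesssim d^{2\beta}q^2$.

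At time $1$, the diagonal parameters are $\omega_1(1+t^2g_2)$ and $\omega_2(1+t^2g_1)$, whose product is $\zeta_t(w)$. Since $|1+t^2g_1|\ge\gamma$, the Schur complement formula gives
$$
(G_1)_{11}=\omega_2(1+t^2g_1)R,\qquad(G_1)_{12}=RY.
$$
Now (10) follows from (21), and (12) follows from (17), (19) and the preceding paragraph. Finally, (20) gives
$$
(\bar N_1)_{12}=\frac12\Big(\frac f{1-f}-\frac y{1+y}\Big)\in\Big[\frac1{2(1-f)}-\frac34,\ \frac1{1-f}-1\Big].
$$
Together with (21), this proves (11). ∎

### A.3 Proof of Lemma 5

We may assume that $F(x_0)<1$ and $g_2(x_0)<1$. For the general case, replace $(M,x_0)$ by $(sM,s^2x_0)$, let $s\downarrow1$, and take a limit point of the resulting roots.

Let $\mathcal U=\{w:|w|>x_0,\ F(w)>1\}$, where $F=\infty$ at its poles. This open set contains $\lambda_1^2,\dots,\lambda_r^2$. By (6), each $w\in\partial\mathcal U$ satisfies $|w|>x_0$ and $F(w)=1$. We claim that
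$$
|g_2|<1\quad\text{on }\partial\mathcal U.\tag{22}
$$

Fix $w\in\partial\mathcal U$, and write $\zeta=\zeta_1$. For $w'=\bar w$, one of $\xi_\pm$ equals $F(w)=1$. So $\zeta(w)$ is real, by (8). Whenever $F(w')<1$, (8) and (9) give
$$
\frac{\zeta(w')-\zeta(w)}{w'-w}\in\mathbb C\setminus(-\infty,0].\tag{23}
$$

For $y>0$, the function $1/y+y/(y+\lambda_i^2)^2$ is decreasing. Since $d_j\ge2r$, it follows that $F(-y)$ is decreasing. Thus $F<1$ on $(-\infty,-x_0]$. On this half-line, $\zeta$ is real, tends to $-\infty$, and avoids $\zeta(w)$ by (23). Hence $\zeta(w)>\zeta(-x_0)$.

Next let $w'$ run over the circle $|w'|=x_0$. By (23), its image avoids $\zeta(w)$ and has winding number $0$ about it. By (8) and (9) for the pair $(w',\bar w')$, the numbers $\operatorname{Im}\zeta(w')$ and $\operatorname{Im}w'$ have the same sign. So the image winds about every real point strictly between $\zeta(-x_0)$ and $\zeta(x_0)$. We conclude that $\zeta(w)>\zeta(x_0)$.

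Since $-1<g_1(x_0)\le g_2(x_0)<1$, both $\zeta(x_0)$ and $\psi(x_0)$ are positive. By (8),
$$
\frac{\psi(w)-\psi(x_0)}{\zeta(w)-\zeta(x_0)}=\frac12\Big(\frac{1+\xi_+}{1-\xi_+}+\frac{1+\xi_-}{1-\xi_-}\Big),
$$
and the right side has positive real part by (9). Thus $\operatorname{Re}\psi(w)>0$. It follows that $(1-g_2(w))/(1+g_2(w))=\psi(w)/\zeta(w)$ has positive real part. This proves (22).

Let $\mathcal D$ be the component of $\{|g_2|>1\}$ that contains the pole $0$. By (22), it is disjoint from $\overline{\mathcal U}$. The function $1/g_2$ is a proper holomorphic map from $\mathcal D$ to the unit disc, so it is onto. Hence some $w\in\mathcal D$ satisfies $t^2g_2(w)=-1$. Since $w\notin\mathcal U$, either $|w|\le x_0$ or $F(w)\le1$.

Finally, let $w'$ be the first point of $\partial\mathcal U$ on the segment from $w$ to $\lambda_i^2$. Outside $\mathcal U$ we have $|(zg_2(z))'|\le c(z)\le1$. Therefore
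$$
\frac{|w|}{|t|^2}=|wg_2(w)|\le|w'|+|w-w'|\le|w|+2|w-\lambda_i^2|.
$$
This gives $|w-\lambda_i^2|\ge(1-|t|)|w|$. ∎

### A.4 Proof of Lemma 6

Put $\beta=1/20$, $\Delta=d^{1/2-\beta}$ and $e_j(t)=\mathbb E\sigma_j(t)$. It suffices to find $t_0\in[0,1+\delta]$ with $e_r(t_0)-e_{r+1}(t_0)<4\Delta$. Indeed, concentration then gives $\sigma_r-\sigma_{r+1}\le6\Delta$ w.o.p., while $\sigma_{r+1}\le2\|Z\|$ and $\lambda_r^2\asymp\sqrt{d_1d_2}$.

Suppose that no such $t_0$ exists. For $t\in[0,1+\delta]$, let
$$
z=\tfrac12\big(e_r(t)+e_{r+1}(t)\big)+i,\qquad G=(z-A-tX)^{-1},\qquad\bar G=\mathbb EG.
$$
Restricting $Y(t)$ to $\ker M$ and keeping $r$ rows shows that $e_r(t)\ge t(\sqrt{d_2-r}-\sqrt r)\ge t\sqrt{d_2}/5$. The spectrum of $A+tX$ consists of the numbers $\pm\sigma_j(t)$ and $d_2-d_1$ zeros. So, w.o.p.,
$$
\|G\|\le C/\Delta,\qquad t\|G\|_{\rm F}\le Cd^\beta.\tag{24}
$$
Since always $\|G\|\le1$, these bounds also hold in every fixed moment. All estimates below are uniform in $t$.

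Define $\Omega=zI-t^2\eta_0(\bar G)=\omega_1\Pi_1+\omega_2\Pi_2$. Because $\operatorname{Im}G=-GG^*$, the numbers $y_j=\operatorname{Im}\omega_j$ lie in $[1,Cd^{2\beta}]$. Gaussian integration by parts gives
$$
(\Omega-A)\bar G=I+\mathcal E,\qquad\mathcal E=t^2\,\mathbb E\big[(\eta(G)-\eta_0(\bar G))G\big].
$$
The Gaussian Poincaré inequality and (16) give
$$
\operatorname{Var}(\operatorname{tr}G_{jj})\le2t^2\,\mathbb E\|G\|^2\|G\|_{\rm F}^2\le Cd^{2\beta}/\Delta^2.
$$
Hence $\|\mathcal E\|=o(1)$ and $\|\mathcal E\|_{\rm F}\le Ctd^{2\beta}/\Delta$. The matrix $G^\circ=(\Omega-A)^{-1}=\bar G(I+\mathcal E)^{-1}$ therefore satisfies (24), and
$$
t^2|\operatorname{tr}(\bar G-G^\circ)_{jj}|\le Cd^{3\beta}/\Delta=o(1).
$$

Take imaginary parts in the definition of $\Omega$, using $\operatorname{Im}G^\circ=-G^\circ(\operatorname{Im}\Omega)G^{\circ*}$. With $y=(y_1,y_2)^{\mathsf T}$, we obtain
$$
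y=(1,1)^{\mathsf T}+t^2JN(G^\circ)y+o(1).
$$
So $t^2JN(G^\circ)y\le y$ entrywise, and the non-negative matrix $t^2JN(G^\circ)$ has spectral radius at most $1$. That is,
$$
t^2\big(\|G_{12}^\circ\|_{\rm F}^2+\|G_{11}^\circ\|_{\rm F}\|G_{22}^\circ\|_{\rm F}\big)\le1.\tag{25}
$$

Since $\|\operatorname{Im}\Omega\|\|G^\circ\|=o(1)$, the matrix $\operatorname{Re}\Omega-A$ is invertible for every $t\in[0,1+\delta]$. Thus the continuous function $x(t)=\operatorname{Re}\omega_1\operatorname{Re}\omega_2$ never equals $0$ or $\lambda_r^2$. As $x(0)=\lambda_r^2/4$, it stays in $(0,\lambda_r^2)$.

By the resolvent identity, replacing $\Omega$ by $\operatorname{Re}\Omega$ changes the left side of (25) by $O(d^{4\beta}/\Delta)=o(1)$. By (18), the new value is $t^2F(x(t))$, which is at least $t^2\kappa_U^2=t^2$. This is a contradiction at $t=1+\delta$. ∎

### A.5 Proof of Lemma 7

The product $\det\Sigma\cdot\prod_{i<j}(\mu_i-\mu_j)^2$ is a non-zero polynomial in $Z$ of degree at most $2d^2$. For each $(a,b)$, regard it as a polynomial in $Z_{ab}$ alone, and let $h_{ab}$ be the distance from $Z_{ab}$ to its complex roots. Put $h=\min\{1,\min_{a,b}h_{ab}\}$. Conditioning on the other entries gives $\mathbb P(h\le s)\le2d^3d_2\,s$ for $s<1$. Hence
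$$
\mathbb E\log(1/h)\le C\log d.
$$

The number $2t(\Sigma^{-1}Y)_{ab}$ is the logarithmic derivative of $\det\Sigma$ with respect to $Z_{ab}$. This determinant has degree at most two in that entry. Thus $|(\Sigma^{-1}Y)_{ab}|\le2/h$, which bounds the second expectation.

For the first, choose square roots $s_i$ of $\mu_i$. Since $\Sigma$ is complex symmetric with simple spectrum, it has eigenvectors with $x_i^{\mathsf T}x_j=\delta_{ij}$. First-order perturbation theory gives $\nabla_Zs_i=t\,x_ix_i^{\mathsf T}Y/s_i$. It follows that $\sum_{a,b}\partial_{ab}s_i\,\partial_{ab}s_j=t^2\delta_{ij}$. For $i\ne j$ and $\phi=s_i\pm s_j$, we obtain
$$
\sum_{a,b}|\partial_{ab}\phi|^2\ge2|t|^2\ge\tfrac12.
$$

Let one entry $Z_{ab}$ vary in the complex disc of radius $h$ about its value. The eigenvalues remain distinct and non-zero. So $\phi$ continues holomorphically, does not vanish, and is bounded by $2L$, where $L=\|Y\|+2$. Cauchy's estimate for $\sqrt\phi$ gives $|\partial_{ab}\phi|^2\le8L|\phi|/h^2$. Combining the two inequalities,
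$$
|\mu_i-\mu_j|=|s_i-s_j|\,|s_i+s_j|\ge\Big(\frac{h^2}{16d_1d_2L}\Big)^2.
$$
Since $\mathbb E\log L\le C\log d$, the lemma follows. ∎
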